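\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\calM}{\mathcal{M}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\Retr}{\mathrm{R}}
\newcommand{\Exp}{\mathrm{Exp}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\acc}{\operatorname{acc}}
\newcommand{\dev}{\operatorname{dev}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{A\ignorespaces}

\title{How smooth can a retraction be?\\ Curvature, dimension and the regularity of pullbacks}
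\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many optimization algorithms on manifolds work with the pullback of the cost function through a retraction, and their guarantees require a bound on the second derivative of that retraction.
For the exponential map, the known bounds do not depend on the dimension $d$. However, besides a bound $K$ on sectional curvature, they involve a bound $F$ on the derivative of curvature.
We ask whether another retraction can do better.
On a small ball of radius $b$, we show that the best possible bound is $Kb+\min(Fb^2,\sqrt d\,Kb)$, up to universal constants and a factor of at most $\sqrt{\log d}$.
Thus, the exponential map is optimal in high dimension, and every retraction must pay either for $F$ or for $d$.
Under a sectional curvature bound alone, the largest radius on which pullbacks can be guaranteed to keep their Lipschitz constants is $d^{-1/4}K^{-1/2}$, up to a logarithmic factor.
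The same holds for coordinates with controlled Christoffel symbols, so that the almost linear coordinates of Jost and Karcher have nearly optimal dependence on dimension.
The hard metrics are built from an error-correcting code over the reals.
\end{abstract}

\section{Introduction}

Let $\calM$ be a Riemannian manifold of dimension $d$. A common way to solve
\begin{align}
	\min_{x\in\calM} f(x) \tag{P}
\end{align}
is to select a retraction $\Retr_x\colon\T_x\calM\to\calM$ at the current point and to run a Euclidean method on the \emph{pullback} $\hat f_x=f\circ\Retr_x$ for a while.
Euclidean guarantees carry over if $\hat f_x$ is about as smooth as $f$ on a sufficiently large ball.

\citet{CB} obtain accelerated rates for non-convex problems in this way, using the exponential map.
Their geometric theorem has two notable features.
First, its constants are independent of $d$, which is what one wants from a first-order method.
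Second, it requires a bound $F$ on the covariant derivative of the curvature tensor.
They suspect that this assumption is needed for their theorem.

The exponential map is only one retraction among many, and it is not an obvious candidate for the smoothest.
Geometers have long known that normal coordinates have poor regularity, and they have built better coordinates which are controlled by sectional curvature alone~\citep{DK,JK}.
The constants for those depend on $d$, which is harmless when $d$ is fixed.
This leads to our question:
\begin{quote}
	\emph{How smooth is the best retraction? In particular, is there one whose regularity depends neither on the derivative of curvature nor on the dimension?}
\end{quote}
There is reason for hope.
For each direction, \citet{JK} construct an almost linear function whose Hessian is bounded in terms of sectional curvature only, with no dependence on $d$.
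One would only need to select $d$ such functions in a compatible way.

We show that this cannot be done, and we determine the trade-off between $F$ and $d$.
The results are stated under the following assumption, where $F=\infty$ is allowed.
All tensors are measured in operator norm.
The letters $c,C$ denote positive universal constants which may change from line to line, and $O(\cdot)$ hides only such constants.

\begin{assumption}\label{assu}
	The manifold $\calM$ is complete and has dimension $d\geq2$. Its sectional curvatures lie in $[-K,K]$ with $K>0$, and its curvature tensor satisfies $\|\nabla R\|\leq F$ with $F\in[0,\infty]$.
\end{assumption}

\subsection*{Main geometry results}

Let $B_x(b)$ be the closed ball of radius $b$ centered at the origin of $\T_x\calM$.

\begin{definition}
	A \emph{retraction of radius $b$ at $x$} is a $C^2$ map $\Retr_x\colon B_x(b)\to\calM$ with $\Retr_x(0)=x$ and $\D\Retr_x(0)=I$.
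	Let $T_s=\D\Retr_x(s)$, and let $P_s$ be parallel transport along $t\mapsto\Retr_x(ts)$ from $t=0$ to $t=1$.
	The \emph{acceleration} and the \emph{deviation} at $s$ are
	\begin{align*}
		\acc(s)=\max_{\|\dot s\|=1}\|\gamma''(0)\| \quad\text{with } \gamma(t)=\Retr_x(s+t\dot s),
		\qquad \dev(s)=\|T_s-P_s\|.
	\end{align*}
	We write $\acc(\Retr_x)$ and $\dev(\Retr_x)$ for their suprema over $B_x(b)$.
\end{definition}

For a real number $q\geq1$, which stands for a dimension, define
\begin{align*}
	\alpha_q(b)=Kb+\min\!\big(Fb^2,\sqrt q\,Kb\big), \qquad
	r_q=\min\!\left(\frac1{\sqrt K},\ \max\!\left(\frac1{F^{1/3}},\frac1{q^{1/4}\sqrt K}\right)\right).
\end{align*}
The radius $r_q$ is such that $1\leq r_q\alpha_q(r_q)\leq2$.
Let $\Lambda_q(b)=\alpha_q(\min(b,r_q))$ and $\bar d=d/\log d$.

\begin{theorem}\label{thm:main}
	Fix any $d,K,F$ as in A\ref{assu} and any $b>0$.
	\begin{enumerate}
		\item If $\calM$ satisfies A\ref{assu}, then at each $x\in\calM$ there is a retraction of radius $b$ with $\acc(\Retr_x)\leq C\Lambda_d(b)$.
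		\item There is a manifold satisfying A\ref{assu}, with injectivity radius at least $\pi/\sqrt K$, and a point $x$ at which every retraction of radius $b$ has $\acc(\Retr_x)\geq c\Lambda_{\bar d}(b)$.
	\end{enumerate}
\end{theorem}

If $F$ is finite and $d$ is large enough, the two bounds agree up to a universal constant.
For $b\leq r_d$, they are then attained by the exponential map.
If $F=\infty$, the optimal acceleration is $\min(\sqrt d\,Kb,\ d^{1/4}\sqrt K)$, up to the replacement of $d$ by $\bar d$.
The logarithm disappears if we compare only retractions whose deviation is of the same order as that of the exponential map.

\begin{theorem}\label{thm:sharp}
	Let $F=\infty$.
	\begin{enumerate}
		\item Under A\ref{assu}, there is a retraction, smooth in $(x,s)$ for $\|s\|\leq c/\sqrt K$, with
		\begin{align*}
			\dev(s)\leq CK\|s\|^2 \qquad\text{and}\qquad \acc(s)\leq C\sqrt d\,K\|s\|.
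		\end{align*}
		\item For all $d,K,b$ and $A\geq2$, there is a manifold satisfying A\ref{assu} and a point $x$ with the following property. If a retraction of radius $b$ at $x$ has $\dev(s)\leq AK\|s\|^2$ and $\acc(s)\leq\mu K\|s\|$ for all $s$, then $\mu\geq c\sqrt{d/\log A}$.
	\end{enumerate}
\end{theorem}

\subsection*{Main optimization results}

These bounds determine how far the pullback theorem of \citet[Thm.~2.7]{CB} can be extended by changing the retraction.

\begin{theorem}\label{thm:pullback}
	Fix any $d,K,F$ as in A\ref{assu} and any $L>0$.
	\begin{enumerate}
		\item Under A\ref{assu}, for each $b\leq c\,r_d$ there is a retraction of radius $b$ for which the singular values of $T_s$ lie in $[2/3,4/3]$ and the following holds.
		If $f$ is $C^2$ with $L$-Lipschitz gradient and $\|\grad f(x)\|\leq Lb$, then $\nabla\hat f_x$ is $2L$-Lipschitz on $B_x(b)$.
		If $f$ also has $\rho$-Lipschitz Hessian, then on that ball
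		\begin{align*}
			\|\nabla^2\hat f_x(s)-\nabla^2\hat f_x(0)\|\leq\big(2\rho+CL\alpha_d(b)\big)\|s\|.
		\end{align*}
		\item Let $r_{\bar d}\leq b\leq1/\sqrt K$. There is a manifold satisfying A\ref{assu} and a point $x$ with the following property. For every retraction of radius $b$ at $x$, there is a smooth, bounded $f$ with $L$-Lipschitz gradient and $\|\grad f(x)\|\leq Lb$ such that the Lipschitz constant of $\nabla\hat f_x$ on $B_x(b)$ is at least $cL\,b/r_{\bar d}$.
	\end{enumerate}
\end{theorem}

\subsection*{Related literature}

Bounds on the second derivative of the exponential map go back to \citet{Kaul}.
The explicit dimension-free bounds we use are due to \citet{CB} and \citet{LC}.
For general retractions, \citet{ABBC} and \citet{GL} express the regularity of pullbacks through derivatives of the retraction.
These works analyze a given retraction. We know of no earlier lower bound which holds for all retractions and involves $F$ or $d$.

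That normal coordinates are not controlled by sectional curvature is classical: see \citet{DK} and \citet[Ch.~2]{Jost}.
Those examples have fixed dimension, and they are repaired by a change of coordinates.
For this, one can use almost linear or harmonic coordinates~\citep{JK}, or distance coordinates, as discussed by \citet{KL}.

Our upper bound rests on the idea of Jost and Karcher, namely, to mimic linear functions with differences of squared distances.
Stacking $d$ of their functions already gives the factor $\sqrt d$ on small balls, and averaging over directions to get canonical coordinates also belongs to that theory.
We add a variable radius, so that the acceleration vanishes at the origin, and we check that the deviation is dimension free.
Our main contribution is the lower bound.

Its proof borrows tools from high-dimensional geometry.
We use subspaces containing no nearly sparse vectors~\citep{Kashin}, viewed as error-correcting codes over the reals as in \citet{CT}, and we use random Fourier features~\citep{RR}.
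Averaging over symmetries is a familiar way to obstruct smooth approximation in high dimension: see \citet{NS}.

\section{Riemannian tools}\label{sec:tools}

The covariant second derivative of $\Retr_x$ at $s$ is a symmetric bilinear map whose value at $(\dot s,\dot s)$ is $\gamma''(0)$.
By polarization, its norm is $\acc(s)$.
Integrating it along a ray gives
\begin{align}\label{eq:devacc}
	\dev(s)\leq\|s\|\acc(\Retr_x).
\end{align}
Differentiating $f\circ\gamma$ twice gives, with $y=\Retr_x(s)$,
\begin{align}\label{eq:pullback}
	\inner{\dot s}{\nabla^2\hat f_x(s)\dot s}=\Hess f(y)[T_s\dot s,T_s\dot s]+\inner{\grad f(y)}{\gamma''(0)}.
\end{align}
If $\Psi$ is a local inverse of $\Retr_x$, we can apply this to each component of $\Psi$ to find
\begin{align}\label{eq:inverse}
	\gamma''(0)=-T_s\,\Hess\Psi(y)[T_s\dot s,T_s\dot s].
\end{align}
Thus, retractions with small acceleration correspond to charts with small Hessian.

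Let $B(r)$ be the closed Euclidean ball of radius $r$.
To invert maps, we use a consequence of the contraction principle: if $\Phi\colon B(r)\to\reals^d$ satisfies $\Phi(0)=0$ and $\|\D\Phi-I\|\leq1/4$, then $\Phi$ is injective and its image contains $B(3r/4)$.

Under A\ref{assu} and for $\|s\|\leq1/\sqrt K$, the exponential map satisfies
\begin{align}\label{eq:exp}
	\dev(s)\leq\tfrac13K\|s\|^2 \qquad\text{and}\qquad \acc(s)\leq C\big(K\|s\|+F\|s\|^2\big).
\end{align}
See \citet[Prop.~2.8 and proof of Thm.~B.2]{CB}, or \citet[Thm.~1.2]{LC} for the second bound.

We also need standard comparison estimates, none of which involves $F$ or $d$.
Fix $x$ and identify $\T_x\calM$ with $\reals^d$.
On the open ball of radius $\pi/\sqrt K$, the pulled-back metric $\tilde g=\Exp_x^*g$ is Riemannian and $\Exp_x$ is a local isometry.
Working with $\tilde g$ spares us any assumption on the injectivity radius.

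\begin{lemma}\label{lem:comparison}
	Let $r\leq c/\sqrt K$, and let $h(a,y)=\frac12\dist_{\tilde g}(a,y)^2$ for $a,y\in B(r)$.
	\begin{enumerate}
		\item On $B(r)$ we have $\tilde g=I+O(Kr^2)$. The matrix of parallel transport along any curve in $B(r)$ of length at most $4r$ is $I+O(Kr^2)$.
		\item The ball $B(r)$ is geodesically convex, $h$ is smooth, $h(0,y)=\frac12\|y\|^2$, and $\Hess_yh=\tilde g+O(Kr^2)$.
		\item The mixed derivative satisfies $\partial_a\partial_yh=-I+O(Kr^2)$.
	\end{enumerate}
\end{lemma}
\begin{proof}
	By the first bound in~\eqref{eq:exp}, transport along rays from the origin is $I+O(Kr^2)$. This gives the estimate for $\tilde g$.
	Given another curve, join its points to the origin by rays to form a surface of area $O(r^2)$.
	Transport around the boundary differs from the identity by at most $\sup\|R\|$ times that area, and $\|R\|\leq CK$~\citep[\S6]{BK}.
	This proves item~1.
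	Item~2 consists of the standard convexity and Hessian comparison theorems~\citep{BK,Jost}.
	For item~3, note that $\partial_ah(a,y)[u]=-\tilde g_a(u,\Exp_a^{-1}(y))$.
	By~\eqref{eq:exp}, the differential of $\Exp_a^{-1}$ at $y$ is within $O(Kr^2)$ of transport along the geodesic from $y$ to $a$. Conclude with item~1.
\end{proof}

\section{A retraction built from distances}\label{sec:upper}

We keep the notation of Lemma~\ref{lem:comparison}. With $\theta$ uniform on the unit sphere of $\T_x\calM$, define
\begin{align}\label{eq:Psi}
	\Psi(y)=-\frac{d}{2\|y\|}\,\E_\theta\Big[\dist_{\tilde g}\big(\|y\|\theta,\,y\big)^2\,\theta\Big], \qquad \Psi(0)=0, \qquad \Retr_x=\Exp_x\circ\Psi^{-1}.
\end{align}
In words, $\Psi$ locates $y$ by least squares from its distances to a sphere of beacons, as if space were flat. If it is flat, then $\Psi(y)=y$.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}, item 1]
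	Let $Q(a,y)=h(a,0)+h(0,y)-h(a,y)$ and $e(a,y)=Q(a,y)-\inner ay$.
	The function $e$ vanishes if $a=0$ or $y=0$.
	Hence, Lemma~\ref{lem:comparison} and integration give, for $a,y\in B(r)$,
	\begin{align}\label{eq:e}
		\|\partial_a\partial_ye\|\leq CKr^2,\quad \|\partial_ae\|+\|\partial_ye\|\leq CKr^3,\quad |e|\leq CKr^4,\quad \|\Hess_yQ\|\leq CKr^2.
	\end{align}
	We need one more estimate, for the coordinate second derivative with one radial argument:
	\begin{align}\label{eq:radial}
		\|\partial_a^2Q(a,y)[a,\cdot\,]\|\leq CKr^3.
	\end{align}
	To prove it, let $h_y=h(\cdot,y)$. Gauss' lemma gives $\grad h_0(a)=a$, so that $\D h_y(a)[a]=\tilde g(\grad h_0,\grad h_y)$.
	Differentiate both sides along a unit vector $u$, using item~2 of Lemma~\ref{lem:comparison} on the right:
	\begin{align*}
		\D^2h_y(a)[a,u]+\D h_y(a)[u]=\D h_y(a)[u]+\inner au+O(Kr^3).
	\end{align*}
	Since $\partial_a^2Q[a,u]=\inner au-\D^2h_y(a)[a,u]$, this is~\eqref{eq:radial}.

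	Now let $a$ be uniform in $B(1)$ and set $\psi(t,y)=\E_a[(\nabla_aQ)(ta,y)]$.
	For $t>0$, the divergence theorem gives a second expression,
	\begin{align}\label{eq:second}
		\psi(t,y)=\frac dt\,\E_\theta[Q(t\theta,y)\,\theta].
	\end{align}
	It shows that $\Psi(y)=\psi(\|y\|,y)$.
	The function $\psi$ is smooth in $(x,t,y)$ and even in $t$, so it is a smooth function of $(x,t^2,y)$~\citep{Whitney}.
	Thus, $\Psi$ is smooth in $(x,y)$.

	We bound the first derivative of $\Psi$ using the definition of $\psi$.
	At $t=r=\|y\|>0$, we have $\partial_y\psi=I+O(Kr^2)$ by~\eqref{eq:e} and $\partial_t\psi=O(Kr^2)$ by~\eqref{eq:radial}. Therefore,
	\begin{align}\label{eq:DPsi}
		\|\D\Psi(y)-I\|\leq CK\|y\|^2.
	\end{align}

	We bound the Hessian using~\eqref{eq:second}.
	For fixed $\theta$, let $G(t,y)=Q(t\theta,y)/t=\inner\theta y+e(t\theta,y)/t$.
	At $t=r=\|y\|$, the bounds~\eqref{eq:e} and~\eqref{eq:radial} give
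	\begin{align*}
		|\partial_tG|\leq CKr^2, \qquad |\partial_t^2G|+\|\partial_t\partial_yG\|+\|\Hess_yG\|\leq CKr.
	\end{align*}
	The function $y\mapsto\|y\|$ has a unit gradient and a Hessian of norm at most $C/r$.
	By the chain rule, $G_\theta(y)=G(\|y\|,y)$ satisfies $\|\Hess G_\theta(y)\|\leq CK\|y\|$.
	For a unit vector $u$, we have $\inner u\Psi=d\,\E_\theta[\inner u\theta G_\theta]$ and $\E|\inner u\theta|\leq d^{-1/2}$. Hence,
	\begin{align}\label{eq:HessPsi}
		\|\Hess\Psi(y)\|\leq C\sqrt d\,K\|y\|.
	\end{align}

	By~\eqref{eq:DPsi}, the inverse of $\Psi$ is defined and smooth for $\|s\|\leq c/\sqrt K$, and the curve $t\mapsto\Psi^{-1}(ts)$, $t\in[0,1]$, has length at most $2\|s\|$.
	Both $\D\Psi^{-1}(s)$ and transport along this curve are $I+O(K\|s\|^2)$, which bounds the deviation.
	The acceleration is bounded by~\eqref{eq:inverse} and~\eqref{eq:HessPsi}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, item 1]
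	Let $r=c\,r_d$ with $c$ small, and suppose first that $b\leq r$.
	Use the exponential map if $Fb\leq\sqrt d\,K$, and use~\eqref{eq:Psi} otherwise.
	In both cases, for $\|s\|\leq b$,
	\begin{align}\label{eq:best}
		\dev(s)\leq CK\|s\|^2 \qquad\text{and}\qquad \acc(s)\leq C\alpha_d(b)\|s\|/b.
	\end{align}
	If $b>r$, compose the retraction of radius $r$ with $s\mapsto s/\sqrt{1+\|s\|^2/r^2}$.
	That map has values in $B(r)$, first derivative bounded by $1$ and second derivative bounded by $C/r$.
	The composition has acceleration at most $C\alpha_d(r)+C/r\leq C\alpha_d(r)\leq C\Lambda_d(b)$.
\end{proof}

\section{Lower bounds for all retractions}\label{sec:lower}

The lower bounds follow from two propositions, which we prove afterwards.
The first accounts for the term $Kb$. The second is the core of the paper.

\begin{proposition}\label{prop:sphere}
	On the sphere of curvature $K$ and dimension $d\geq2$, every retraction of radius $r\leq1/\sqrt K$ has $\acc(\Retr_x)\geq cKr$.
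\end{proposition}

\begin{proposition}\label{prop:hard}
	There are universal constants $c_0>0$ and $C_0\geq2$ with the following property.
	Let the integers $k,d$ and the reals $N,K,r>0$ satisfy
	\begin{align*}
		k,N\geq C_0, \qquad d\geq C_0k\log N, \qquad Kr^2\max(\sqrt k,N)\leq1.
	\end{align*}
	Then there is a smooth, complete metric on $\reals^d$, flat outside a compact set, with sectional curvatures in $[-K,K]$, with $\|\nabla R\|\leq K\sqrt k/r$ and with injectivity radius at least $\pi/\sqrt K$, such that for every retraction of radius $r$ at the origin,
	\begin{align*}
		\dev(\Retr_0)\leq c_0NKr^2 \qquad\implies\qquad \acc(\Retr_0)\geq c_0\sqrt k\,Kr.
	\end{align*}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}, item 2]
	Restrict the retraction to the radius $r=\min(b,r_{\bar d})$, and let
	\begin{align*}
		k=\big\lfloor\min\big(\bar d/C_0,\ F^2r^2/K^2\big)\big\rfloor, \qquad N=\sqrt k.
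	\end{align*}
	If $k<C_0^2$, then $\alpha_{\bar d}(r)\leq CKr$ and Proposition~\ref{prop:sphere} suffices.
	Otherwise, Proposition~\ref{prop:hard} applies, because $C_0k\log N\leq\bar d\log d=d$ and $Kr^2\sqrt k\leq\min(\sqrt{\bar d}Kr^2,Fr^3)\leq1$.
	Its manifold satisfies A\ref{assu} since $K\sqrt k/r\leq F$.
	If $\acc(\Retr_0)<c_0\sqrt kKr$, then~\eqref{eq:devacc} gives $\dev(\Retr_0)\leq c_0NKr^2$, contradicting the proposition.
	Hence, $\acc(\Retr_0)\geq c_0\sqrt kKr\geq c\,\alpha_{\bar d}(r)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}, item 2]
	Let $N=\max(C_0,A/c_0)$ and $k=\lfloor d/(C_0\log N)\rfloor$.
	If $k<C_0$, then $d/\log A\leq C$ and Proposition~\ref{prop:sphere} suffices.
	Otherwise, apply Proposition~\ref{prop:hard} with any small enough $r\leq b$.
	On the ball of radius $r$, the deviation is at most $AKr^2\leq c_0NKr^2$. Thus, $\mu\geq c_0\sqrt k$.
\end{proof}

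\begin{proof}[Proof of Proposition~\ref{prop:sphere}]
	Let $\lambda=\acc(\Retr_x)$.
	We may shrink $r$ by a universal factor, and then assume $\lambda\leq Kr$.
	In normal coordinates, \eqref{eq:devacc} and Lemma~\ref{lem:comparison} give $\D\Retr_x=I+O(Kr^2)$.
	Thus, $\Retr_x$ has an inverse $\Psi$ on $B(r/2)$, and $\|\Hess\Psi\|\leq C\lambda$ by~\eqref{eq:inverse}.
	The vector field $X=\grad\inner{e_1}\Psi$ satisfies $X(0)=e_1$ and $\|\nabla X\|\leq C\lambda$.
	Therefore, transport around the geodesic triangle with vertices $0,re_1/2,re_2/2$ moves $e_1$ by at most $C\lambda r$.
	By Gauss--Bonnet, this transport rotates $e_1$ by an angle of order $Kr^2$.
\end{proof}

We turn to Proposition~\ref{prop:hard}.
Here is the idea.
We place a family of test points on the unit sphere of $\reals^d$, indexed by a vector $t$ in a large ball of $\reals^k$ and by a list of signs.
Near these points the metric is flat, and $k$ of its affine coordinates take the value $\delta t$, where $\delta$ is of the order of the curvature.
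Changing one sign moves a test point very little.
By averaging over the signs, we find that a chart with small Hessian must follow those affine coordinates as $t$ varies.
It then drifts by about $\delta N$ within the unit ball, which is too much.

Two lemmas provide the construction.
In the first, points of $\reals^d$ are written $y=(p,z)$ with $z\in\reals^k$ and $p=(p_0,p_1,\ldots,p_n)$.
Here $p_1,\ldots,p_n\in\reals^m$, and $p_0$ holds any remaining coordinates.
The proof is in Appendix~\ref{app:potential}.

\begin{lemma}[A potential which decodes $t$]\label{lem:potential}
	Let $k\geq1$, $N\geq2$ and $d\geq Ck\log N$.
	There exist $m,n$ with $mn+k\leq d$, vectors $g_1,\ldots,g_n\in\reals^k$ with $\frac1n\sum_i\|g_i\|\leq2\sqrt k$, and a smooth curve $\Gamma$ on the unit sphere of $\reals^m$ with $\|\Gamma'\|\leq1$, such that the following holds.
	For $\|t\|\leq N$ and $\sigma\in\{\pm1\}^n$, define the unit vector $Y(t,\sigma)=(p,0)$ by
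	\begin{align}\label{eq:test}
		p_0=0, \qquad p_i=\frac{\sigma_i}{\sqrt n}\,\Gamma(\inner{g_i}t) \quad (1\leq i\leq n).
	\end{align}
	There is an open set $U\not\ni0$, a smooth $\phi\colon U\to\reals$, and a smooth $\chi\colon\reals^d\to[0,1]$ with compact support in $U\cap B(3)$, such that
	\begin{enumerate}
		\item $\|\D^j\phi\|\leq Ck^{(j-2)/2}$ for $j=2,3,4$;
		\item $\|\D\chi\|\leq C$, $\|\D^2\chi\|\leq C$ and $\|\D^3\chi\|\leq C\sqrt k$;
		\item $\chi(Y(t,\sigma))=1$ and $\nabla\phi(Y(t,\sigma))=(0,t)$.
	\end{enumerate}
\end{lemma}

The pullback of the Euclidean metric by $y\mapsto y+\delta\nabla\phi(y)$ is flat.
The second lemma joins it to the Euclidean metric with curvature $O(\delta)$, even though the third derivative of $\phi$ may be large.
The proof is in Appendix~\ref{app:metric}.

\begin{lemma}[Cutting off a flat metric]\label{lem:metric}
	Let $0<\delta\leq c/\sqrt k$. With $\phi,\chi$ as above, define
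	\begin{align*}
		S=I+\delta\chi\nabla^2\phi \qquad\text{and}\qquad g(u,v)=\inner{Su}{Sv}.
	\end{align*}
	Then $g$ is complete, has no geodesic loops, and satisfies $\|R\|\leq C\delta$ and $\|\nabla R\|\leq C\delta\sqrt k$.
	Its connection is given by
	\begin{align}\label{eq:connection}
		S\,\nabla_uX=\partial_u(SX)+\omega(u)SX,
	\end{align}
	where $\omega(u)$ is a skew-symmetric matrix of norm at most $C\delta\|u\|$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
	Apply the lemmas with $\delta=c_1Kr^2$ and use the metric $(r/2)^2g$.
	The curvature bounds hold if the universal constant $c_1\leq1$ is small enough.
	As there are no geodesic loops, Klingenberg's lemma gives the bound on the injectivity radius.

	Rescaling preserves deviations and multiplies accelerations by $2/r$.
	Accordingly, we work with $g$ and with a retraction $\Retr_0$ of radius $2$.
	Set $\lambda=\acc(\Retr_0)$ and $\nu=\delta+\dev(\Retr_0)$.
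	We must show that $\lambda\geq c\,\delta\sqrt k$.
	Since $N\delta\leq1$, the hypothesis on the deviation gives
	\begin{align}\label{eq:nu}
		\nu\leq\frac\nu{N\delta}\leq\frac1{C_0}+\frac{c_0}{c_1}.
	\end{align}
	We can make the right-hand side as small as we like through the choice of $c_0$ and $C_0$.

	\textbf{Step 1: pass to a chart.}
	Note that $S(0)=I$ and $S=I+O(\delta)$.
	The curves $t\mapsto\Retr_0(ts)$ have length at most $4$, so by~\eqref{eq:connection} transport along them is $I+O(\delta)$.
	Thus, $\|\D\Retr_0-I\|\leq C\nu\leq1/4$, and $\Retr_0$ has an inverse $\Psi$ on a neighborhood of $B(1)$.
	It satisfies $\Psi(0)=0$, $\|\D\Psi-I\|\leq C\nu$ and, by~\eqref{eq:inverse}, $\|\Hess\Psi\|\leq C\lambda$.

	Let $\psi$ consist of the last $k$ components of $\Psi$.
	Split the matrix $Z=\D\psi\,S^{-1}$ into blocks $Z_0,Z_1,\ldots,Z_n,Z_z$ according to the coordinates $p_0,p_1,\ldots,p_n,z$.
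	On $B(1)$, we have
	\begin{align}\label{eq:Z}
		\|\psi(p,0)\|\leq C\nu \qquad\text{and}\qquad \|Z_z-I\|\leq C\nu\leq1/2.
	\end{align}
	By~\eqref{eq:connection}, $\Hess\psi[u,v]=(\partial_uZ-Z\omega(u))Sv$.
	Therefore, $Z$ is $C(\lambda+\delta)$-Lipschitz on $B(1)$.

	\textbf{Step 2: average over the signs.}
	Let $\sigma$ be uniform and consider the vector field
	\begin{align*}
		V(t)=\E_\sigma\,\psi(Y(t,\sigma))
	\end{align*}
	on the ball of radius $N$ in $\reals^k$.
	Differentiating $\nabla\phi(Y)=(0,t)$ along $w\in\reals^k$ gives $\nabla^2\phi(Y)\,\partial_wY=(0,w)$.
	Since $\chi(Y)=1$, it follows that $S\,\partial_wY=(\partial_wp,\delta w)$. Hence,
	\begin{align*}
		\partial_w(\psi\circ Y)=\delta Z_z(Y)w+\frac1{\sqrt n}\sum_{i=1}^n\sigma_iZ_i(Y)\,\Gamma'(\inner{g_i}t)\,\inner{g_i}w.
	\end{align*}
	Take the trace in $w$, then the expectation:
	\begin{align*}
		\operatorname{div}V(t)=\delta\,\E\operatorname{Tr}Z_z(Y)+\frac1{\sqrt n}\sum_{i=1}^n\big\langle g_i,\ \E[\sigma_iZ_i(Y)]\,\Gamma'(\inner{g_i}t)\big\rangle.
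	\end{align*}
	Flipping $\sigma_i$ moves $Y$ by $2/\sqrt n$. By Step~1, $\|\E[\sigma_iZ_i(Y)]\|\leq C(\lambda+\delta)/\sqrt n$.
	Together with~\eqref{eq:Z} and $\frac1n\sum_i\|g_i\|\leq2\sqrt k$, this yields
	\begin{align*}
		\operatorname{div}V(t)\geq\frac{\delta k}2-C\sqrt k\,(\lambda+\delta).
	\end{align*}

	\textbf{Step 3: integrate.}
	By~\eqref{eq:Z}, we have $\|V\|\leq C\nu$.
	The divergence theorem then shows that the mean of $\operatorname{div}V$ over the ball of radius $N$ is at most $Ck\nu/N$.
	Dividing by $\delta k$, we find
	\begin{align*}
		\frac12\leq\frac{C\lambda}{\delta\sqrt k}+\frac C{\sqrt k}+\frac{C\nu}{N\delta}.
	\end{align*}
	By~\eqref{eq:nu} and $k\geq C_0$, the last two terms add up to at most $1/4$ for suitable $c_0$ and $C_0$.
	Thus, $\lambda\geq c\,\delta\sqrt k$. Decreasing $c_0$ once more gives the statement.
\end{proof}

\section{Regularity of pullbacks}\label{sec:pullbacks}

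\begin{proof}[Proof of Theorem~\ref{thm:pullback}]
	For item~1, use the retraction from~\eqref{eq:best}.
	Both $Kb^2$ and $b\alpha_d(b)$ are at most $2(b/r_d)^2$, hence as small as we like.
	In particular, $\dev(s)\leq1/3$, which bounds the singular values of $T_s$.
	The curve $t\mapsto\Retr_x(ts)$ from $x$ to $y=\Retr_x(s)$ has length at most $\frac43\|s\|$, so $\|\grad f(y)\|\leq3Lb$.
	For unit $\dot s$, the last term in~\eqref{eq:pullback} is thus at most $CL\alpha_d(b)\|s\|\leq L/5$ in absolute value.
	It follows that $\|\nabla^2\hat f_x(s)\|\leq\frac{16}9L+\frac15L<2L$.

	Next, $\nabla^2\hat f_x(0)=\Hess f(x)$ because $\acc(0)=0$.
	Replacing $T_s$ by $P_s$ in~\eqref{eq:pullback} costs at most $\frac73L\dev(s)\leq CL\alpha_d(b)\|s\|$.
	Finally, the Lipschitz condition on the Hessian extends from geodesics to all $C^2$ curves, by approximation with broken geodesics.
	It gives $\|P_s^*\Hess f(y)P_s-\Hess f(x)\|\leq\frac43\rho\|s\|$. This proves item~1.

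	For item~2, take the manifold from item~2 of Theorem~\ref{thm:main}.
	Fix a smooth, nondecreasing function $\beta$ with
	\begin{align}\label{eq:beta}
		\beta(u)=u \ \text{ for } u\leq1/2, \qquad \beta(u)=1 \ \text{ for } u\geq1.
	\end{align}
	For $o\in\calM$, let $f_o=c_2Lb^2\beta(\dist(o,\cdot)^2/b^2)$.
	This is smooth because the injectivity radius exceeds $b$.
	By Hessian comparison, $\|\Hess f_o\|\leq L$ and $\|\grad f_o\|\leq Lb$ everywhere if the universal constant $c_2$ is small.

	Suppose that the pullbacks of all these functions have $\ell L$-Lipschitz gradients, and let $y=\Retr_x(s)$.
	With $o=y$, formula~\eqref{eq:pullback} gives $2c_2\|T_s\|^2\leq\ell$.
	With $o=\Exp_y(-bv/2)$ for a unit vector $v$, we have $\grad f_o(y)=c_2Lb\,v$. Then~\eqref{eq:pullback} gives, for unit $\dot s$,
	\begin{align*}
		c_2b\,\inner v{\gamma''(0)}\leq\ell+\|T_s\|^2\leq C\ell.
	\end{align*}
	Therefore, $\ell\geq c\,b\acc(\Retr_x)\geq c\,b\,\alpha_{\bar d}(r_{\bar d})\geq c\,b/r_{\bar d}$.
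\end{proof}

\section{Discussion of the main results}

\subsection*{About geometric results}

Take $K=1$ and $F=\infty$.
Suppose a chart centered at $x$ has image $B(b)$, and that in this chart $\frac12I\preceq g\preceq2I$ and $\|\D g\|\leq1/b$.
After a linear change of variables, its inverse is a retraction of radius $b/2$ with acceleration at most $C/b$.
On the manifold that Theorem~\ref{thm:main} provides for the radius $r_{\bar d}$, this forces
\begin{align*}
	b\leq C\,(\log d/d)^{1/4}.
\end{align*}
This applies to all coordinates, including harmonic ones, even though the injectivity radius is at least $\pi$.
In contrast, normal coordinates satisfy $\frac12I\preceq g\preceq2I$ on a ball of universal radius.
Thus, dependence on dimension starts with the first derivative of the metric.

One might hope to avoid $F$ by first smoothing the metric, as in \citet{BMR}.
Suppose $g'$ is a metric with $\frac12g\preceq g'\preceq2g$, with sectional curvatures in $[-2,2]$, and with a connection that differs from that of $g$ by at most $1$.
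Let $F'$ bound the derivative of its curvature.
By~\eqref{eq:exp}, for small $b$ the exponential map of $g'$ is a retraction for $g$ with acceleration at most $C(1+F'b^2)$.
Apply Theorem~\ref{thm:main} with $b$ a large constant multiple of $\bar d^{-1/2}$.
For large $d$, we obtain a metric $g$ all of whose smoothings $g'$ have $F'\geq c\,d/\log d$.

\subsection*{About optimization results}

The complexity theorems of \citet[Thms.~5.1 and~6.1]{CB} allow general retractions, under four conditions on the pullbacks.
Theorem~\ref{thm:pullback} supplies the first three.
The fourth serves only for plain gradient steps, and it holds if those steps are taken with the exponential map.
Consequently, with~\eqref{eq:Psi} used for all other steps, their two algorithms need no bound on $\nabla R$.
They keep the rate $\tilde O(\Delta_fL^{1/2}\hat\rho^{1/4}\epsilon^{-7/4})$, where $\Delta_f$ bounds the initial optimality gap, with
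\begin{align*}
	\hat\rho=2\rho+CLd^{1/4}\sqrt K \qquad\text{and}\qquad \epsilon\leq c\min\!\left(\frac{\hat\rho}{\sqrt d\,K},\frac{L^2}{\hat\rho}\right).
\end{align*}
This counts function and pullback gradient queries. We make no claim that~\eqref{eq:Psi} is cheap to evaluate.

Our lower bounds concern the regularity of pullbacks on worst-case manifolds.
They are not lower bounds on oracle complexity, and they do not constrain methods which avoid pullbacks.

\section{Conclusions and perspectives}

The derivative of curvature which appears in estimates for the exponential map cannot be removed by a better choice of retraction.
It can be exchanged for a power of the dimension, and Theorem~\ref{thm:main} identifies that power.

A factor of at most $\sqrt{\log d}$ remains between the two sides of that theorem.
It arises because the parameter $t$ must range over a ball of radius $\sqrt k$, and we use about $k\log k$ dimensions to fit the corresponding test points in the unit ball.
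We do not know which side is sharp.
Our metrics are also not designed to have curvature of one sign.
It would be interesting to know whether Hadamard manifolds with bounded curvature admit dimension-free retractions.

\appendix

\section{Proof of Lemma~\ref{lem:potential}}\label{app:potential}

We encode $t$ as in~\eqref{eq:test} and recover it by minimizing a robust loss.
The potential $\phi$ is a Legendre-type transform of that loss.
We first select the matrix and the curve.

\begin{lemma}\label{lem:matrix}
	For each $\eta\in(0,1)$, there are $\kappa\in(0,1)$ and an integer $n_0$ with the following property.
	For all $k\geq1$ and $n=n_0k$, there is $G\in\reals^{n\times k}$ such that
	\begin{align*}
		\tfrac14n\|w\|^2\leq\|Gw\|^2\leq4n\|w\|^2 \qquad\text{and}\qquad \sum_{i\in J}(Gw)_i^2\leq\eta n\|w\|^2
	\end{align*}
	for all $w\in\reals^k$ and all sets $J$ of at most $\kappa n$ indices.
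\end{lemma}
\begin{proof}
	The norm of a standard Gaussian $j\times k$ matrix exceeds $\sqrt j+\sqrt k+u$ with probability at most $e^{-u^2/2}$.
	If $j\geq k$, its least singular value is below $\sqrt j-\sqrt k-u$ with at most the same probability~\citep[Thm.~II.13]{DS}.
	Take $G$ Gaussian, $u=\sqrt{\eta n}/4$, $n_0\geq16/\eta$, and $\kappa\leq\eta/16$ with $\kappa\log(e/\kappa)\leq\eta/64$.
	There are at most $e^{\eta n/64}$ sets $J$.
	Thus, the claim fails with probability at most $(e^{\eta n/64}+2)e^{-\eta n/32}$, which is less than $1$ for large $n_0$.
\end{proof}

\begin{lemma}\label{lem:curve}
	For $N'\geq2$, there is $m\leq C\log N'$ and a curve $\Gamma$ on the unit sphere of $\reals^m$, defined on $\reals$, whose derivatives of all orders have norm at most $1$, such that $\|\Gamma'\|\geq1/2$ and
	\begin{align*}
		\|\Gamma(u)\pm\Gamma(u')\|^2\geq\tfrac1{10}\min(1,|u-u'|^2) \qquad\text{whenever } |u-u'|\leq N'.
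	\end{align*}
\end{lemma}
\begin{proof}
	Let $\xi_1,\ldots,\xi_l$ be independent and uniform in $[0,1]$.
	Set $\Gamma(u)=l^{-1/2}(e^{\mathrm i\xi_ju})_{j\leq l}\in\mathbb C^l=\reals^{2l}$.
	Then $\inner{\Gamma(u)}{\Gamma(u')}=\Theta(u-u')$, where $\Theta(u)=\frac1l\sum_j\cos(\xi_ju)$ is $1$-Lipschitz.
	For $u\geq1$, we have $|\E\Theta(u)|=|\sin u|/u<0.85$.
	Apply Hoeffding's inequality with tolerance $0.05$ on a grid of step $0.05$ in $[1,N']$, and also to the mean of the $\xi_j^2$.
	For some $l\leq C\log N'$, we get a realization with $|\Theta|\leq0.95$ on $[1,N']$ and $\|\Gamma'\|^2=\frac1l\sum_j\xi_j^2\geq1/4$.
	For $|u|\leq1$, the inequality $0<\cos u\leq1-u^2/3$ gives $0<\Theta(u)\leq1-u^2/12$.
	Conclude with $\|\Gamma(u)\pm\Gamma(u')\|^2\geq2-2|\Theta(u-u')|$.
\end{proof}

With $\beta$ as in~\eqref{eq:beta}, define for $v\in\reals^m$ and $u\in\reals$
\begin{align*}
	\ell(v,u)=\beta(\|v-\Gamma(u)\|^2)+\beta(\|v+\Gamma(u)\|^2)-1=\beta\Big(\min_\pm\|v\pm\Gamma(u)\|^2\Big).
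\end{align*}
The two expressions agree because at least one of the two distances is at least $1$.
The first shows that the derivatives of $\ell$ up to order four are bounded by a universal constant $C_\ell$, whatever $N'$ and $m$ may be.

Apply Lemma~\ref{lem:matrix} with $\eta=1/(32(C_\ell+1))$, and let $g_i$ be the rows of $G$.
Then apply Lemma~\ref{lem:curve} with $N'=12N/\sqrt\kappa$.
We have $mn+k\leq Ck\log N$ and $\frac1n\sum_i\|g_i\|^2\leq4k$, which gives the bound on $\frac1n\sum_i\|g_i\|$.

Fix a smooth, convex, nondecreasing function $W$ which vanishes on $[0,1]$, is affine on $[2,\infty)$ and has $W(2)\geq1$.
The loss is the nonnegative function
\begin{align*}
	\calL(p,t)=\frac1n\sum_{i=1}^n\ell\big(\sqrt n\,p_i,\inner{g_i}t\big)+W(\|t\|/N).
\end{align*}

\begin{lemma}\label{lem:loss}
	The loss has the following properties.
	\begin{enumerate}
		\item $\|\D^j\calL\|\leq Ck^{(j-2)/2}$ for $j=2,3,4$. Moreover, $\|\nabla\calL\|\leq C\sqrt\calL$, so that $\sqrt\calL$ is $C$-Lipschitz.
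		\item If $\calL(p,t)\leq\kappa/64$, then $\nabla_t^2\calL(p,t)\succeq I/32$.
		\item If $\calL(p,t)<1$ and $\calL(p,t')<1$, then $\min(1,\|t-t'\|^2)\leq C(\calL(p,t)+\calL(p,t'))$.
	\end{enumerate}
\end{lemma}
\begin{proof}
	The term $W(\|t\|/N)$ is convex, and its derivatives of orders $2$ to $4$ are bounded by $C$.
	For $j\geq2$, the $j$th derivative of the other term along a unit vector $(v,w)$ is at most
	\begin{align*}
		\frac Cn\sum_i\big(n\|v_i\|^2+\inner{g_i}w^2\big)^{j/2}\leq\frac Cn\big(n\|v\|^2+\|Gw\|^2\big)^{j/2}\leq Cn^{(j-2)/2}.
	\end{align*}
	Polarization and $n=n_0k$ give the bounds on $\D^j\calL$.
	The gradient bound holds for any nonnegative function with Hessian bounded by $C$ on the whole space. This proves item~1.

	For item~2, let $e_i=\min_\pm\|\sqrt n\,p_i\pm\Gamma(\inner{g_i}t)\|$ and $J=\{i:e_i>1/8\}$.
	Then $|J|\leq64n\calL\leq\kappa n$.
	For $i\notin J$, the $i$th term has $\partial_u^2\ell\geq2\|\Gamma'\|^2-2e_i\geq1/4$.
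	For $i\in J$, it has $\partial_u^2\ell\geq-C_\ell$. Therefore,
	\begin{align*}
		\inner w{\nabla_t^2\calL\,w}\geq\frac{\|Gw\|^2}{4n}-\frac{C_\ell+1}n\sum_{i\in J}(Gw)_i^2\geq\Big(\frac1{16}-\frac1{32}\Big)\|w\|^2.
	\end{align*}

	For item~3, the term $W$ forces $\|t\|,\|t'\|\leq2N$.
	Thus, $u=G(t-t')$ has $\|u\|^2\leq64nN^2$, and fewer than $\kappa n/2$ indices have $|u_i|>N'$.
	For each of the other indices, Lemma~\ref{lem:curve} and the triangle inequality give
	\begin{align*}
		\ell(\sqrt n\,p_i,\inner{g_i}t)+\ell(\sqrt n\,p_i,\inner{g_i}{t'})\geq\tfrac1{40}\min(1,u_i^2).
	\end{align*}
	Let $J=\{i:|u_i|>1\}$.
	If $|J|>\kappa n$, the two losses add up to at least $\kappa/80$.
	Otherwise, they add up to at least $\frac1{40n}\sum_{i\notin J}u_i^2\geq\frac1{40}(\frac14-\eta)\|t-t'\|^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:potential}]
	Let $\varepsilon\in(0,1)$ be a small universal constant.
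	Call $t_0$ a \emph{witness} for $p$ if $\calL(p,t_0)<\varepsilon^2$, and let
	\begin{align*}
		U=\{(p,z): p\text{ has a witness and }\|z\|<\varepsilon\}.
	\end{align*}
	This set is open. It does not contain $0$ because $\calL(0,t)\geq1$ for all $t$.

	Let $(p,z)\in U$, with witness $t_0$.
	By items~1 and~2 of Lemma~\ref{lem:loss}, the function $t\mapsto\calL(p,t)+\inner zt$ is $\frac1{32}$-strongly convex on a ball around $t_0$.
	The radius of that ball is a universal constant which does not shrink with $\varepsilon$.
	The gradient at $t_0$ has norm at most $C\varepsilon$.
	For small $\varepsilon$, the function therefore has a unique critical point $\tau$ in that ball, with $\|\tau-t_0\|\leq C\varepsilon$.
	By item~3, any two witnesses are within $C\varepsilon$ of each other.
	Hence, $\tau=\tau(p,z)$ does not depend on the witness. We now fix $\varepsilon$.

	By the implicit function theorem, $\tau$ is smooth on $U$.
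	Differentiate the identity $\nabla_t\calL(p,\tau)=-z$ three times, using $\|(\nabla_t^2\calL)^{-1}\|\leq32$ and Lemma~\ref{lem:loss}, to obtain
	\begin{align*}
		\|\D\tau\|\leq C, \qquad \|\D^2\tau\|\leq C\sqrt k, \qquad \|\D^3\tau\|\leq Ck.
	\end{align*}
	Define $\phi(p,z)=\calL(p,\tau)+\inner z\tau$. Since $\tau$ is a critical point,
	\begin{align}\label{eq:gradphi}
		\nabla\phi(p,z)=\big(\nabla_p\calL(p,\tau),\ \tau\big).
	\end{align}
	The bounds on $\D^j\phi$ follow by the chain rule.

	The point $\tau(p,0)$ has a loss no greater than that of any witness.
	Thus, $\phi(p,0)=\min_t\calL(p,t)$.
	The right-hand side is a continuous function of $p$ on the whole space.
	Fix a smooth $\zeta$ with values in $[0,1]$, equal to $1$ on $[0,1/4]$ and to $0$ on $[1/2,\infty)$.
	Set $\chi=0$ outside $U$, and on $U$ set
	\begin{align*}
		\chi(p,z)=\zeta\!\left(\frac{\phi(p,0)+\|z\|^2}{\varepsilon^2}+\frac{\|p\|^2}8\right).
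	\end{align*}
	This vanishes outside the set where $\min_t\calL(p,t)+\|z\|^2\leq\varepsilon^2/2$ and $\|p\|\leq2$, which is a compact subset of $U\cap B(3)$.
	Hence, $\chi$ is smooth.
	The gradient of $\phi(\cdot,0)$ is bounded by $C$, owing to~\eqref{eq:gradphi} and Lemma~\ref{lem:loss}.
	The bounds on $\chi$ then follow from those on $\phi$.

	Finally, let $(p,0)=Y(t,\sigma)$ with $\|t\|\leq N$.
	Then $\calL(p,t)=0$, so $\nabla\calL(p,t)=0$ and $\tau(p,0)=t$.
	Thus, $\nabla\phi(Y)=(0,t)$ and $\chi(Y)=\zeta(1/8)=1$.
\end{proof}

\section{Proof of Lemma~\ref{lem:metric}}\label{app:metric}

Let $H=\delta\nabla^2\phi$, so that $S=I+\chi H=I+O(\delta)$.
The metric is uniformly equivalent to the Euclidean one, hence complete.
Write $u\wedge v=uv^\top-vu^\top$ and set
\begin{align*}
	a=S^{-1}\nabla\chi, \qquad \omega(u)=Hu\wedge a,
\end{align*}
with $\omega=0$ outside the support of $\chi$.
Then $\|\omega(u)\|\leq C\delta\|u\|$.

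\textbf{The connection.}
Formula~\eqref{eq:connection} defines a connection compatible with $g$ because $\omega(u)$ is skew-symmetric.
For constant vector fields $u,v$, use $\inner a{Sv}=\partial_v\chi$ to compute
\begin{align*}
	S\,\nabla_uv=(\partial_u\chi)Hv+(\partial_v\chi)Hu+\chi(\partial_uH)v-\inner{Hu}{Sv}\,a.
\end{align*}
This is symmetric in $u$ and $v$, since $H$ is a Hessian and $HS$ is a symmetric matrix.
The connection is thus torsion free, so it is the Riemannian connection.

\textbf{The curvature.}
The matrix $\Omega(u,v)=S\,R(u,v)\,S^{-1}$ equals $\partial_u\omega(v)-\partial_v\omega(u)+[\omega(u),\omega(v)]$.
The terms in which the factor $H$ is differentiated cancel, because $(\partial_uH)v=(\partial_vH)u$. This leaves
\begin{align}\label{eq:Omega}
	\Omega(u,v)=Hv\wedge\partial_ua-Hu\wedge\partial_va+[Hu\wedge a,\ Hv\wedge a].
\end{align}
Lemma~\ref{lem:potential} and $\delta\sqrt k\leq1$ give
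\begin{align*}
	\|H\|\leq C\delta, \qquad \|\D H\|+\|\D S\|\leq C\delta\sqrt k\leq C, \qquad \|\D^2S\|\leq C\delta k\leq C\sqrt k.
\end{align*}
Consequently, $\|a\|+\|\D a\|\leq C$ and $\|\D^2a\|\leq C\sqrt k$.
From~\eqref{eq:Omega}, we deduce $\|\Omega\|\leq C\delta$ and $\|\D\Omega\|\leq C\delta\sqrt k$.

In the orthonormal frame formed by the columns of $S^{-1}$, the curvature tensor is $\Omega(S^{-1}\cdot,S^{-1}\cdot)$.
Its covariant derivative is its ordinary derivative plus four terms, each bounded by $C\|\omega\|\|\Omega\|$.
Therefore, $\|R\|\leq C\delta$ and $\|\nabla R\|\leq C\delta\sqrt k$.

\textbf{Geodesic loops.}
Let $\gamma\colon[0,\infty)\to\reals^d$ be a unit-speed geodesic and let $\xi=S\gamma'$.
Then $\xi'=-\omega(\gamma')\xi$ has norm at most $C\delta$, and it vanishes outside $B(3)$.
For small $\delta$, the inequality $\inner{\gamma'}{\xi(0)}\geq1/2$ thus holds until $\gamma$ first meets $B(3)$, and for $13$ units of time afterwards.
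Within that time, $\gamma$ must leave $B(3)$.
It then continues along a straight line and never returns to the ball.
Hence, the inequality holds at all times, and $\gamma$ is injective. \qed

\end{document}
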